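# Bayesian Nonparametric Causal Inference: Optimal Information Rates from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a Bayesian procedure can learn individualized treatment effects from observational data, with error measured by Kullback-Leibler (KL) divergence. The main theorem of Alaa and van der Schaar states that the optimal rate is $\delta_0^2\vee\delta_1^2$, where $\delta_\omega$ balances the metric entropy of the $\omega$-th response class against $n\delta_\omega^2$. We derive both halves of this theorem from one elementary bound on the square root of a Gaussian likelihood ratio. Jensen's inequality turns it into the upper bound, which is attained by an explicit prior depending on neither the sample size nor the propensity score. Hölder's inequality turns it into the lower bound, which holds for every procedure. The original statement needs two qualifications: overlap must be uniform, and one of the classes must be rich, as every class with polynomial entropy is. We show that neither qualification can be weakened.

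## I. Introduction

An observational study records only one of each subject's two potential outcomes, and the subject's features influence which one. Alaa and van der Schaar [1] asked how quickly a posterior distribution can learn the difference between the two outcomes from such data. Their main result [1, Theorem 2] says that the rate is set by the more complex response surface and is unaffected by selection bias.

The theorem makes two claims: no prior beats the stated rate, and some prior attains it. The argument for the first in [1] passes through a comparison of KL and squared-error risks, a rate-distortion bound, quantization, and Fano's inequality. The second is referred to results on channel capacity, and no prior is constructed for general classes.

In this paper, we show that both claims follow from the same Gaussian integral. Beyond that integral, the proof uses only convexity and the inequalities of Hölder, Markov and Pinsker.

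## II. Summary of the Results

Section IV describes the model and proves the basic inequality (Lemma 1). If $L_g$ is the likelihood of a pair $g$ of response surfaces and the data come from $f$, then
$$
\mathbb E_f\sqrt{L_g/L_h}\le \exp\big(An\|h-f\|_\gamma^2-an\|g-f\|_\gamma^2\big).
$$

Section V states the optimal rate (Theorem 1), and Appendix A derives it from this inequality. Taking $h$ close to $f$ shows that a distant $g$ receives little posterior mass, which gives the upper bound. Taking $g=f$ shows that an event likely under $f$ cannot be very unlikely under a nearby $h$, which gives the lower bound.

Read literally, [1, Theorem 2] is false: it fails for parametric classes, and it can fail when the propensity score approaches zero. Section VI gives counterexamples and shows that our conditions are sharp (Theorem 2). In particular, under uniform overlap, Theorem 1 covers every pair of classes in the model for which the rate formula is true. The proof of Theorem 1 does not use Section VI.

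## III. Related Work

The link between entropy and minimax rates goes back to Le Cam [2] and Birgé [3]. The closest classical result is the regression theorem of Yang and Barron [4, Theorem 6]. Their lower bound combines Fano's inequality with a mixture bound on mutual information. Their upper bound averages predictive densities over sample sizes, so it does not control the posterior at time $n$, as [1] requires. The entropy growth condition in Theorem 1(c), and its pigeonhole proof, come from their work. Prasadan and Neykov [5] treat star-shaped classes through local entropy and a tree of packings.

The individual devices in our proof have precedents.

- Likelihood ratio bounds under a third distribution underlie Birgé's robust tests [6].
- Priors on nets appear in [7], [8].
- Summability of a fractional power of the prior weights was used by Barron and Cover [9], Walker [10] and Zhang [11].
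- Birgé [12, Section 2] keeps a single term of the posterior denominator when the truth is an atom of the prior.
- Guntuboyina [13] replaces Fano's inequality by bounds for power divergences. Our Hölder step is an elementary instance of that idea.

The shortest complete route to the theorem that we know from earlier work combines the lower bound of [4] or [13] with the posterior risk bound of [11, Corollary 3.3]. Each has its own supporting theory, and each must then be translated into the causal KL risk. Our contribution is to replace both by direct consequences of one lemma, as summarized in Table I.

**Table I. Ingredients of the two routes.**

| Step | Route through [4], [11], [13] | This paper |
|---|---|---|
| Lower bound | Reduction to testing, a Fano-type inequality, a mixture bound on the information | Lemma 1 and Hölder, summed over disjoint events |
| Upper bound | Variational form of the posterior, a convex-duality inequality, a bracketing bound | Lemma 1 and Jensen, with one term of the denominator |
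| Change of loss | Comparisons of Rényi or Hellinger, $L_2$ and KL losses | Convexity of KL, and Pinsker on one event |

For treatment effects under squared-error loss, the rate of the rougher surface also appears in [14], [15]. Faster rates are possible when the effect is assumed smoother than the surfaces [16], [17], [18], which is a different model from that of [1]. Fixing one surface to obtain a lower bound is a standard reduction; see, for example, [19].

## IV. Bayesian Nonparametric Causal Inference from Observational Data

### A. The Neyman-Rubin Causal Model

A subject has a feature $X$ with law $\mu$ on a space $\mathcal X$. In [1], $\mathcal X$ is a compact subset of $\mathbb R^d$, but any measurable space will do. The potential outcomes are
$$
Y^{(\omega)}=f_\omega(X)+\epsilon_\omega,\qquad \omega\in\{0,1\},
$$
where the noises $\epsilon_\omega\sim\mathcal N(0,\sigma_\omega^2)$, $\sigma_\omega>0$, are independent of each other and of $X$. The dataset $\mathcal D_n$ consists of $n$ independent copies of $(X,\omega,Y^{(\omega)})$, where the assignment $\omega$ has propensity score $\gamma(x)=\mathbb P(\omega=1\mid X=x)$. We consider two conditions on the assignment.

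- **Condition 1 (unconfoundedness):** $(Y^{(0)},Y^{(1)})$ and $\omega$ are independent given $X$.
- **Condition 2 (uniform overlap):** $\kappa\le\gamma(X)\le1-\kappa$ almost surely, for some $\kappa>0$.

Condition 1 is assumed throughout. The overlap condition in [1] is $0<\gamma<1$, which implies Condition 2 when $\gamma$ is continuous and $\mathcal X$ is compact.

The pair $f=(f_0,f_1)$ ranges over $\mathcal F=\mathcal F_0\times\mathcal F_1$. As in [1], the classes have finite metric entropy in $L_2(\mu)$ and their members are bounded, which we take to mean $|f_\omega|\le B$ for a common constant $B$. We identify functions that agree almost everywhere, and we assume that $\mathcal F$ is infinite. (Finite classes are discussed in Section VI.)

We write $\|\cdot\|$ for the $L_2(\mu)$ norm. For pairs, we set
$$
\|f\|^2=\|f_0\|^2+\|f_1\|^2,\qquad \|f\|_\gamma^2=\int\big((1-\gamma)f_0^2+\gamma f_1^2\big)\,d\mu .
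$$
Thus $\|f\|_\gamma\le\|f\|$ always, and $\|f\|_\gamma^2\ge\kappa\|f\|^2$ under Condition 2.

### B. Information Rates

The individualized treatment effect is $T_f=f_1-f_0$. Given $X=x$, the difference $Y^{(1)}-Y^{(0)}$ has law $P_f(x)=\mathcal N(T_f(x),s^2)$, where $s^2=\sigma_0^2+\sigma_1^2$.

A *predictor* $Q$ measurably assigns a law $Q_{\mathcal D_n}(x)$ on $\mathbb R$ to each dataset and feature. Its expected KL risk is
$$
\mathbb D_n(Q;f)=\mathbb E_f\int D_{\rm KL}\big(P_f(x)\,\|\,Q_{\mathcal D_n}(x)\big)\,d\mu(x).
$$
A prior $\Pi$ gives the predictor $Q_{\mathcal D_n}(x)=\int P_g(x)\,d\Pi(g\mid\mathcal D_n)$, whose risk we denote by $\mathbb D_n(\Pi;f)$.

**Definition 1. (Optimal Information Rate)** The optimal information rate is the asymptotic order of
$$
I_n^*=\inf_\Pi\ \sup_{f\in\mathcal F}\ \mathbb D_n(\Pi;f).
$$

The divergence between $P_f(x)$ and $P_g(x)$ is $(T_g(x)-T_f(x))^2/(2s^2)$, and $\|T_g-T_f\|^2\le2\|g-f\|^2$. Convexity of the divergence in its second argument therefore gives
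$$
s^2\,\mathbb D_n(\Pi;f)\le\mathbb E_f\int\|g-f\|^2\,d\Pi(g\mid\mathcal D_n).\tag{1}
$$

### C. A Likelihood Ratio Inequality

By Condition 1, the likelihood of $g$ is, up to a factor free of $g$,
$$
L_g=\prod_{i=1}^n\exp\Big(-\frac{(Y_i^{(\omega_i)}-g_{\omega_i}(X_i))^2}{2\sigma_{\omega_i}^2}\Big).
$$
Hence $L_g/L_h=d\mathbb P_g/d\mathbb P_h$, where $\mathbb P_g$ is the law of $\mathcal D_n$ under $g$.

**Lemma 1.** There are constants $a,A>0$, depending only on $B,\sigma_0,\sigma_1$, such that for all $f,g,h\in\mathcal F$, all $\gamma$ and all $n$,
$$
\mathbb E_f\sqrt{L_g/L_h}\le \exp\big(An\|h-f\|_\gamma^2-an\|g-f\|_\gamma^2\big).
$$

**Proof.** By independence, it suffices to take $n=1$. Put
$$
\xi=\frac{Y^{(\omega)}-f_\omega(X)}{\sigma_\omega},\qquad u=\frac{(g_\omega-f_\omega)(X)}{\sigma_\omega},\qquad v=\frac{(h_\omega-f_\omega)(X)}{\sigma_\omega}.
$$
Then $\log(L_g/L_h)=(u-v)\xi+(v^2-u^2)/2$, and $\xi$ is standard normal given $(X,\omega)$. Therefore
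$$
\mathbb E_f\big[\sqrt{L_g/L_h}\ \big|\ X,\omega\big]=\exp\Big(\frac{(u-v)^2}{8}+\frac{v^2-u^2}{4}\Big)\le e^{v^2}e^{-u^2/16},
$$
because the exponent on the right exceeds the one in the middle by $((u+2v)^2+6v^2)/16$.

Since $u$ and $v$ are bounded, convexity gives constants $A',a'>0$ with $e^{v^2}\le1+A'v^2$ and $e^{-u^2/16}\le1-a'u^2$. The product is at most $1+A'v^2-a'u^2$. Taking expectations and using $1+t\le e^t$ proves the claim, with $A=A'/\min_\omega\sigma_\omega^2$ and $a=a'/\max_\omega\sigma_\omega^2$. ∎

## V. Optimal Information Rates for Bayesian Causal Inference

**Definition 2. (Metric Entropy)** $H_\omega(\delta)$ is the logarithm of the least number of closed $L_2(\mu)$ balls of radius $\delta$ that cover $\mathcal F_\omega$. We put $H=H_0\vee H_1$.

A set is *$\delta$-separated* if its distinct members are more than $\delta$ apart. The balls of radius $\delta$ around a maximal $\delta$-separated subset of a class cover that class.

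As in [1], let $\delta_{\omega,n}$ solve the balance equation $H_\omega(\delta_{\omega,n})\asymp n\delta_{\omega,n}^2$, with $\delta_{\omega,n}=0$ for a one-point class. Put $\delta_n=\delta_{0,n}\vee\delta_{1,n}$. Then
$$
H(\delta_n)\asymp n\delta_n^2,\qquad \delta_n\to0,\qquad n\delta_n^2\to\infty.\tag{2}
$$
The first relation holds because each $H_\omega$ is nonincreasing. The second follows because $H$ is finite, and the third because $\mathcal F$ is infinite.

The lower bound needs the entropy to be visible inside a small ball.

- **Condition 3 (richness):** There is a constant $K\ge1$ such that, for all large $n$, one of the two classes contains a $(\delta_n/K)$-separated set of diameter at most $K\delta_n$ with at least $\exp(n\delta_n^2/K)$ members.

This condition is implicit in [1, Appendix A], where a $\delta$-packing as large as the covering number is taken to have average pairwise divergence $O(n\delta^2)$.

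**Theorem 1. (Optimal Information Rates)** Under Conditions 1–3,
$$
I_n^*=\Theta\big(\delta_{0,n}^2\vee\delta_{1,n}^2\big).
$$
More precisely:

**(a)** Under Conditions 1 and 2, there is a prior $\Pi$, independent of $n$ and $\gamma$, with $\sup_f\mathbb D_n(\Pi;f)\lesssim\delta_n^2$.

**(b)** Under Conditions 1 and 3, $\inf_Q\sup_f\mathbb D_n(Q;f)\gtrsim\delta_n^2$ for every $\gamma$, where the infimum is over all predictors.

**(c)** Condition 3 holds whenever there is a $K>1$ such that $H(\delta/K)\ge2H(\delta)$ for all small $\delta$.

**Proof.** See Appendix A. ∎

The rate is thus the same whether the prior is fixed, allowed to vary with $n$, or replaced by a non-Bayesian procedure. Selection bias enters only through the constant in (a).

Part (c) applies whenever $H(\delta)\asymp\delta^{-q}$ for some $q>0$. In particular, if $H_\omega(\delta)\asymp\delta^{-p_\omega/\alpha_\omega}$, as for $\alpha_\omega$-smooth surfaces with $p_\omega$ relevant features, then
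$$
I_n^*\asymp n^{-\frac{2\alpha_0}{2\alpha_0+p_0}}\vee n^{-\frac{2\alpha_1}{2\alpha_1+p_1}}.
$$
With $p_0=p_1=d$, this is the rate listed in [1, Table I] for the $\alpha$-smooth, Hölder, Sobolev, Besov and Lipschitz classes.

## VI. Necessity of the Conditions

Two examples show that [1, Theorem 2] needs qualification.

*Parametric classes.* Let both classes consist of the constants in $[-1,1]$, with $\gamma=1/2$ and $\sigma_0=\sigma_1=1$. The balance equation gives $\delta_n^2\asymp(\log n)/n$. Now put independent standard normal priors on the two constants. In a group with $m$ observations and true value $\theta$, the expected posterior squared error is
$$
\frac{\theta^2+m}{(m+1)^2}+\frac1{m+1}\le\frac2{m+1}.
$$
Since $m$ is binomial, $\mathbb E[1/(m+1)]\le2/(n+1)$, and (1) gives $I_n^*=O(1/n)$. Indeed, [1, Table I] lists the order $1/n$ for parametric classes, which differs from the solution of the balance equation.

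Finite classes with $|\mathcal F|\ge2$ also violate the formula. There $\delta_n^2\asymp1/n$, whereas (1), (A.1) and Lemma 1 with $h=f$ show that the uniform prior has exponentially small risk.

*Vanishing overlap.* Let $\mu$ be uniform on $[0,1]$, and let both classes consist of the 1-Lipschitz functions bounded by 1, so that $\delta_n^2\asymp n^{-2/3}$. Take $\gamma(x)=x^2/2$ for $x>0$ and $\gamma(0)=1/2$, so that $0<\gamma<1$ everywhere. The nine treated surfaces $\frac j8(t-x)_+$, $0\le j\le8$, have squared distances at least $t^3/192$ in $\|\cdot\|$ and at most $t^5/6$ in $\|\cdot\|_\gamma$. If $nt^5$ is a small enough constant, the right side of (A.3) is less than 9. Hence $I_n^*\gtrsim t^3\asymp n^{-3/5}$, which is of larger order than $\delta_n^2$.

The next theorem shows that both failures are general.

**Theorem 2. (Necessity)** Assume Condition 1.

**(a)** If Condition 2 holds and Condition 3 fails, then $\liminf_n I_n^*/\delta_n^2=0$.

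**(b)** If $\mu$ is non-atomic and Condition 2 fails, then there are classes with $H_0(\delta)\asymp H_1(\delta)\asymp1/\delta$ for which $I_n^*/\delta_n^2\to\infty$.

**Proof.** See Appendix B. ∎

Under uniform overlap, the rate formula therefore holds if and only if Condition 3 does. For non-atomic features, it holds for all rich classes if and only if overlap is uniform.

## VII. Conclusions

One bound on the expected square root of a likelihood ratio yields both the limit on learning individualized treatment effects and a prior that reaches this limit. The prior lists successively finer nets and gives the $j$-th point weight proportional to $j^{-4}$. The same bound identifies, under uniform overlap, exactly the classes for which the formula of [1] is valid.

## Appendix A: Proof of Theorem 1

**(a) The upper bound.** Let $\Pi$ be a discrete prior on $\mathcal F$, and let $h$ be one of its atoms. Keeping only the term $h$ in the denominator of Bayes' formula gives
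$$
\Pi(g\mid\mathcal D_n)\le\min\Big\{1,\frac{\Pi(g)L_g}{\Pi(h)L_h}\Big\}\le\sqrt{\frac{\Pi(g)L_g}{\Pi(h)L_h}}.\tag{A.1}
$$
Put $c=a\kappa/2$. We apply (1) and Jensen's inequality, and then (A.1), Lemma 1 and Condition 2:
$$
\begin{aligned}
\exp\big(cns^2\,\mathbb D_n(\Pi;f)\big)&\le\sum_g e^{cn\|g-f\|^2}\,\mathbb E_f\,\Pi(g\mid\mathcal D_n)\\
&\le e^{An\|h-f\|^2}\sum_g\sqrt{\frac{\Pi(g)}{\Pi(h)}}\;e^{-cn\|g-f\|^2}.
\end{aligned}\tag{A.2}
$$

Choose finite sets $G_0\subseteq G_1\subseteq\cdots$, where $G_l$ is a maximal $2^{-l}$-separated subset of $\mathcal F$. List their members in order of first appearance as $g_1,g_2,\dots$, and set
$$
\Pi(g_j)\propto j^{-4}.
$$
For large $n$, pick $l$ with $3\delta_n\le2^{-l}<6\delta_n$. The product $\mathcal F$ is covered by at most $e^{2H(\delta_n)}$ balls of radius $\sqrt2\,\delta_n$, and each contains at most one member of $G_l$. So every $f\in\mathcal F$ lies within $6\delta_n$ of some $h=g_k$ with $k\le|G_l|\le e^{2H(\delta_n)}$.

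For this $h$, the last sum in (A.2) is at most $\sum_j(k/j)^2\le2k^2$. Taking logarithms and using (2),
$$
cns^2\,\mathbb D_n(\Pi;f)\le36An\delta_n^2+4H(\delta_n)+\log2\lesssim n\delta_n^2,
$$
uniformly in $f$.

**(b) The lower bound.** Suppose that a predictor $Q$ has risk at most $r$ throughout $\mathcal F$, where $r>0$. Consider the true and predicted probabilities of a positive effect,
$$
p_g(x)=\Phi\big(T_g(x)/s\big),\qquad \hat p(x)=Q_{\mathcal D_n}(x)\big((0,\infty)\big),
$$
where $\Phi$ is the standard normal distribution function. Pinsker's inequality states that $D_{\rm KL}(P\|P')\ge2(P(E)-P'(E))^2$ for every event $E$. It gives $\mathbb E_g\|\hat p-p_g\|^2\le r/2$. By Markov's inequality, the event
$$
\mathcal E_g=\{\|\hat p-p_g\|\le\sqrt r\}
$$
has $\mathbb P_g(\mathcal E_g)\ge1/2$. For any $h\in\mathcal F$, Hölder's inequality with exponents $3$ and $3/2$, followed by Lemma 1 with $f=g$, yields
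$$
\frac18\le\Big(\mathbb E_h\Big[\mathbf 1_{\mathcal E_g}\frac{L_g}{L_h}\Big]\Big)^3\le\mathbb P_h(\mathcal E_g)\Big(\mathbb E_g\sqrt{L_g/L_h}\Big)^2\le\mathbb P_h(\mathcal E_g)\,e^{2An\|g-h\|_\gamma^2}.
$$

Since $|T_g|\le2B$, we have $\|p_g-p_{g'}\|\ge\lambda\|T_g-T_{g'}\|$ with $\lambda=\Phi'(2B/s)/s$. Let $S$ be a $(2\sqrt r/\lambda)$-separated subset of one class, and regard it as a subset of $\mathcal F$ by fixing the other surface. The events $\mathcal E_g$, $g\in S$, are then disjoint, so their $\mathbb P_h$-probabilities sum to at most 1. Taking $h\in S$ gives
$$
|S|\le8\exp\Big(2An\max_{g,h\in S}\|g-h\|_\gamma^2\Big).\tag{A.3}
$$

Now let $S$ be the set supplied by Condition 3 at the index $m=\lceil4AK^3\rceil\,n$. If $2\sqrt r/\lambda\le\delta_m/K$, then (A.3) applies and gives
$$
e^{m\delta_m^2/K}\le8e^{2AK^2n\delta_m^2}\le8e^{m\delta_m^2/(2K)}.
$$
By (2), this is false for large $n$. Hence $r>\lambda^2\delta_m^2/(4K^2)$. Finally, $\delta_m\gtrsim\delta_n$, because either $\delta_m\ge\delta_n$, or else $n\delta_m^2\asymp H(\delta_m)\ge H(\delta_n)\asymp n\delta_n^2$.

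**(c) Richness.** For large $n$, one of the classes has a maximal $(\delta_n/K)$-separated subset with at least $e^{H(\delta_n/K)}\ge e^{2H(\delta_n)}$ members. That class is covered by at most $e^{H(\delta_n)}$ balls of radius $\delta_n$, so one ball contains at least $e^{H(\delta_n)}$ of these members. By (2), they satisfy Condition 3 once $K$ is enlarged. ∎

## Appendix B: Proof of Theorem 2

**(a)** Fix $K\ge2$ so large that $H(\delta_n)\le cK^2n\delta_n^2/4$ for all large $n$, with $c$ as in (A.2). Since Condition 3 fails, there are arbitrarily large $n$ for which every $(\delta_n/K)$-separated set of diameter at most $K\delta_n$, in either class, has fewer than $N=e^{n\delta_n^2/K}$ members.

For such an $n$, let $S_\omega$ be a maximal $(\delta_n/K)$-separated subset of $\mathcal F_\omega$. Every ball of radius $K\delta_n/2$ contains at most $N$ of its members, so $|S_\omega|\le Ne^{H(\delta_n)}$. Splitting the following sum at distance $K\delta_n/2$ from $f_\omega$ gives
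$$
\sum_{g\in S_\omega}e^{-cn\|g-f_\omega\|^2}\le N+Ne^{H(\delta_n)-cK^2n\delta_n^2/4}\le2N.
$$
Apply (A.2) to the uniform prior on $S_0\times S_1$, with $h$ within $\sqrt2\,\delta_n/K$ of $f$. The sum factors over the two classes, so
$$
cns^2I_n^*\le\Big(\frac{2A}{K^2}+\frac2K\Big)n\delta_n^2+\log4 .
$$
Divide by $n\delta_n^2$, let $n\to\infty$ along these values, and then let $K\to\infty$.

**(b)** By symmetry, we may assume that the essential infimum of $\gamma$ is 0. Choose $\eta_m\to0$ so slowly that $U_m=\{\gamma\le\eta_m\}$ has $\mu(U_m)\ge m^{-2}$ for every $m\ge1$.

Since $\mu$ is non-atomic, repeated halving of $U_m$ produces a set $S_m$ of $2^m$ orthogonal functions that vanish off $U_m$ and equal $\pm1/(m\sqrt{\mu(U_m)})$ on it. They are bounded by 1, have norm $1/m$, and lie at mutual distance $\sqrt2/m$. Put
$$
\mathcal F_0=\mathcal F_1=\{0\}\cup\bigcup_{m\ge1}S_m .
$$
The ball of radius $\delta$ around 0 omits fewer than $2^{1+1/\delta}$ members. On the other hand, covering $S_{\lfloor1/(2\delta)\rfloor}$ requires one ball per member. Hence $H(\delta)\asymp1/\delta$ and $\delta_n^2\asymp n^{-2/3}$.

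Fix $t>0$ and take $m=\lceil tn^{1/3}\rceil$. For $S=S_m\subset\mathcal F_1$, the right side of (A.3) is at most
$$
8\exp(4An\eta_m/m^2)\le8\exp(4A\eta_m m/t^3),
$$
which is less than $2^m$ for large $n$. So if a predictor has risk at most $r$ throughout $\mathcal F$, then $S_m$ is not $(2\sqrt r/\lambda)$-separated, and $r\ge\lambda^2/(2m^2)$. It follows that $\liminf_n n^{2/3}I_n^*\ge\lambda^2/(2t^2)$. Letting $t\to0$ completes the proof. ∎
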